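\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\Expect}{\mathbf{E}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\gap}{\operatorname{gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Global Convergence of Fictitious Discount Algorithms for Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for finite-horizon problems are often run with a stationary policy and an artificial discount factor. Guo, Hu and Zhang proved non-asymptotic global guarantees for two such methods, DAE REINFORCE and Doubly Discounted REINFORCE, by relating the finite-horizon, discounted and average reward criteria. This paper gives one short proof of both guarantees that makes no use of average reward theory. The proof rests on a telescoping identity. Applied to the discounted value function, it bounds the finite-horizon sub-optimality gap. Applied to the derivative of that function, it bounds the bias of DAE REINFORCE. The original step sizes, regularization weights and iteration counts are all covered, with smaller error bounds. The proof also shows that a smaller regularization weight gives DAE REINFORCE the same rate in the horizon as its doubly discounted variant.
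\end{abstract}

\section{Introduction}
This paper concerns reinforcement learning in episodes of a fixed length $H$. The objective is undiscounted and its optimal policy may depend on time. In practice one often trains a stationary policy instead, using returns discounted by a fictitious factor $\gamma$.

Guo, Hu and Zhang \cite{GHZ} justified this practice for two variants of REINFORCE. The first uses discounted advantage estimates (DAE), and the second discounts the score functions as well. Their main results are Theorems 15 and 19 of \cite{GHZ}.\footnote{Statement numbers refer to the arXiv version of \cite{GHZ}.} For $\gamma=1-H^{-\sigma}$, these say that with high probability the best of $\tilde O(\epsilon^{-4})$ iterates is optimal up to $O(\epsilon+H^{-\sigma/2})$ and $O(\epsilon+H^{-\sigma})$, respectively.

The proof in \cite{GHZ} analyzes the first algorithm through the average reward and the second through the discounted reward, so each step is carried out twice. It also needs perturbation theory for stationary distributions to obtain smoothness, and the convergence theory of value iteration to handle non-stationary policies. The purpose of this paper is to remove the duplication and both of these tools.

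\paragraph{Our approach.}
We regard both algorithms as biased gradient ascent on a multiple of the discounted value, and we measure value functions by their span, that is, their maximum minus their minimum. There are three steps.
First, the discounted value function $v$ of any stationary policy has a span bounded independently of $\gamma$. Differentiating the Bellman equation gives the same for its derivative $v'$, and gives smoothness uniformly in $\gamma$.
Second, time averages of $\phi(s_h)-\gamma\phi(s_{h+1})$ telescope under any policy, stationary or not. The choice $\phi=v$ compares a policy directly with the finite-horizon optimum, and the choice $\phi=v'$ compares the DAE estimator with the discounted gradient.
Third, a single martingale estimate finds an iterate with a small gradient.

\paragraph{Contributions.}
\begin{itemize}
\item Theorems \ref{thm:dae} and \ref{thm:dd} contain the two main theorems of \cite{GHZ} at full strength. Beyond calculus, their proof uses only Carath\'eodory's theorem, the Azuma--Hoeffding inequality, and the positivity of all large powers of an irreducible aperiodic stochastic matrix.
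\item The same proof improves the DAE rate from $H^{-\sigma/2}$ to $H^{-\sigma}$ once the regularization is retuned. It also covers DAE REINFORCE without the truncation imposed in \cite{GHZ} (Corollary \ref{cor:dae}).
\end{itemize}
The table shows what replaces each part of the original argument.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Step & In \cite{GHZ} & Here\\
\midrule
Change of criterion & Lemmas 2, 3, 5, 6, Corollary 4, Theorems 14, 18 & Lemma \ref{lem:tel}, Corollary \ref{cor:gap}\\
Smoothness & Proposition 9, Lemma 10 & Lemma \ref{lem:der}\\
Gradient domination & Proposition 7, Lemma 8 & Lemma \ref{lem:dom}\\
Stochastic ascent & Theorems 13, 17 & Theorem \ref{thm:gen}\\
Estimator bounds & Lemmas 11, 12, 16 & Lemmas \ref{lem:mean}, \ref{lem:dae}, \ref{lem:dd}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Related work.}
We know of no proof of these two theorems other than that of \cite{GHZ}, from which we keep the minorization argument and the outline of the martingale estimate. That estimate, with its step sizes, goes back to Zhang, Kim, O'Donoghue and Boyd \cite{ZKOB}. The bound on advantages from the log-barrier, and the study of smoothness along lines, are due to Agarwal, Kakade, Lee and Mahajan \cite{AKLM}. Differentiating the Bellman equation is the classical route to the policy gradient theorem \cite{SMSM}.

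Span bounds for discounted values under uniform mixing are well known; see \cite{JS} and \cite[Lemma 39]{ZC}. Wei et al.\ \cite{Wei} control undiscounted regret by telescoping the optimal discounted value function, and Corollary \ref{cor:gap} applies their device to the value function of the current policy. Kumar et al.\ \cite{Kumar} prove smoothness of the average reward by projecting out constants, which is the role the span plays here.

The DAE direction is in general not a gradient \cite{NT}. Wu et al.\ \cite{Wu} bound the underlying mismatch of state distributions by $O(1-\gamma)$. Closest to our viewpoint, Wang et al.\ \cite{Wang} treat this direction as a normalized discounted gradient with an $O(1-\gamma)$ bias, and obtain asymptotic guarantees for noise-free updates in the discounted problem. That biased gradient methods reach a gradient norm of the order of the bias is standard \cite{AS}. Our contribution is to combine these ideas into one elementary proof of the finite-horizon, finite-sample theorems.

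\paragraph{Outline.}
\S\ref{sec:prelim} states the tools, ending with a convergence theorem for general weights. \S\ref{sec:dae} and \S\ref{sec:dd} specialize it to the two algorithms, and \S\ref{sec:end} concludes. All proofs are in the appendix.

\section{Problem setup and preliminaries}\label{sec:prelim}
\subsection{Problem setup}
A Markov decision process has $S$ states, $A\ge2$ actions, transition probabilities $p(s'|s,a)$, rewards $r(s,a)\in[0,1]$ and an initial distribution $\rho$. (With one action there is nothing to prove.) Distributions are row vectors and functions are column vectors. For a policy sequence $\boldsymbol\pi$ and a stationary policy $\pi$, both possibly randomized, put
\[
V^H(\boldsymbol\pi)=\frac1H\Expect\sum_{h<H}r(s_h,a_h),\qquad
\gap(\pi)=\max_{\boldsymbol\pi}V^H(\boldsymbol\pi)-V^H(\pi),
\]
where time starts at $h=0$ and $s_0\sim\rho$. Let $P_\pi(s,s')=\sum_a\pi(a|s)p(s'|s,a)$ and $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. The following assumption of \cite{GHZ} is in force throughout.

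\begin{assumption}\label{ass:erg}
The matrix $P_\pi$ is irreducible and aperiodic whenever $\pi$ is deterministic and stationary.
\end{assumption}

We do not need the further assumption of \cite{GHZ} that $\rho>0$. If $\rho$ has a zero entry, read $\|1/\rho\|_\infty=\infty$.

\paragraph{Discounted problem.}
For $\gamma\in(0,1)$ and a stationary policy $\pi$, define
\[
v=(I-\gamma P_\pi)^{-1}r_\pi,\quad
Q(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s'),\quad
d=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}.
\]
Then $d$ is a probability distribution, and $v(s)=\sum_a\pi(a|s)Q(s,a)$ is the Bellman equation. The normalized discounted value is $V^\gamma(\pi)=(1-\gamma)\rho v$. We write $\spn(\phi)=\max\phi-\min\phi$.

\begin{proposition}\label{prop:mix}
There are an integer $m\ge1$ and $q\in(0,1)$ such that $P_\pi^m(s,s')\ge q/S$ for all $s,s'$ and all stationary $\pi$. Given such a pair, put
\[
\tau=m/q,\qquad \kappa=\min\{\tau,\,1/(1-\gamma)\}\ge1 .
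\]
Then for every stationary $\pi$, every $\phi\in\reals^S$ and every $s$,
\begin{equation}\label{eq:span}
\spn\big((I-\gamma P_\pi)^{-1}\phi\big)\le\kappa\spn(\phi),\qquad
d(s)\ge\max\{(1-\gamma)\rho(s),\ \gamma^mq/S\}.
\end{equation}
In particular $\spn(v)\le\kappa$. Moreover, $\alpha=(1-q)^{1/m}$, $C=1/(1-q)$ and $E=C/(1-\alpha)$ satisfy
\begin{equation}\label{eq:const}
\frac1q\le\frac1{1-\alpha},\qquad \tau\le\frac{\sqrt C}{1-\alpha}\le E .
\end{equation}
\end{proposition}

We fix any such pair $(m,q)$. For the pair constructed in the proof, $\alpha$ and $C$ are exactly the constants $\alpha_{p,S,A}$ and $C_{p,S,A}$ constructed in the proof of \cite[Proposition 1]{GHZ} and used throughout that paper.

\subsection{Connection of the finite-horizon and discounted problems}
The next lemma is the only link between the two criteria that we need.

\begin{lemma}[Telescoping]\label{lem:tel}
For any policy sequence, any $\phi\in\reals^S$ and any integer $T\ge1$,
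\[
\Big|\frac1T\sum_{h<T}\Expect\big[\phi(s_h)-\gamma\phi(s_{h+1})\big]-(1-\gamma)\rho\phi\Big|
\le\Big(\frac1T+1-\gamma\Big)\spn(\phi).
\]
\end{lemma}

The policy sequence is arbitrary, so the lemma applies to the non-stationary optimum. Taking $\phi=v$ gives the following.

\begin{corollary}\label{cor:gap}
Let $e_H=\tau(1/H+1-\gamma)$. Every stationary policy $\pi$ satisfies
\[
|V^H(\pi)-V^\gamma(\pi)|\le e_H,\qquad
\gap(\pi)\le\max_{s,a}\big(Q(s,a)-v(s)\big)+2e_H .
\]
\end{corollary}

\subsection{Gradient properties}
As in \cite{GHZ}, policies are soft-max, $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$ with $\theta\in\reals^{SA}$, and the regularizer is a log-barrier of weight $\lambda>0$. For a scale $c\ge1$, let
\[
L(\theta)=c\,V^\gamma(\pi_\theta)+\Omega(\theta),\qquad
\Omega(\theta)=\frac{\lambda}{SA}\sum_{s,a}\log\pi_\theta(a|s).
\]
Given $\theta$ and a Euclidean unit vector $u$, we write $\pi=\pi_\theta$. A prime on a function of $\theta$ denotes its derivative in the direction $u$. Put
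\[
f(s)=\sum_a\pi'(a|s)Q(s,a).
\]

\begin{lemma}[Derivatives]\label{lem:der}
We have $v'-\gamma P_\pi v'=f$, $\|f\|_\infty\le\kappa$ and $\spn(v')\le2\kappa^2$. Furthermore,
\begin{equation}\label{eq:grad}
\frac{\partial L}{\partial\theta_{s,a}}
=\pi(a|s)\Big(c\,d(s)\big(Q(s,a)-v(s)\big)-\frac\lambda S\Big)+\frac{\lambda}{SA},
\end{equation}
and $\|\nabla L\|_2\le c\kappa+2\lambda$ and $\|\nabla^2L\|_2\le4c\kappa^2+\lambda/S$.
\end{lemma}

\begin{lemma}[Gradient domination]\label{lem:dom}
If $\|\nabla L(\theta)\|_2\le\lambda/(SA)$, then
\begin{equation}\label{eq:dom}
\gap(\pi_\theta)\le\frac\lambda c\min\Big\{\frac2q,\ \frac{\|1/\rho\|_\infty}{S(1-\gamma)}\Big\}+2e_H .
\end{equation}
\end{lemma}

\paragraph{Policy gradient methods.}
Both algorithms have the following form. Fix $\theta^0$, a number $\ell>0$, and weights $w_0,\dots,w_{H-1}\ge0$ with $\sum_hw_h\le c$. At iteration $k$, draw $N\ge1$ independent episodes under $\pi_{\theta^k}$, form the returns $R_h^i=\sum_{j=h}^{H-1}\gamma^{j-h}r(s_j^i,a_j^i)$, and set
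\begin{equation}\label{eq:alg}
\begin{gathered}
g_k=\frac1N\sum_{i=1}^N\sum_{h<H}w_h\nabla\log\pi_{\theta^k}(a_h^i|s_h^i)\big(R_h^i-b(s_h^i)\big)+\nabla\Omega(\theta^k),\\
\theta^{k+1}=\theta^k+\xi_kg_k,\qquad \xi_k=\frac1{2\ell\sqrt{k+3}\,\log_2(k+3)} .
\end{gathered}
\end{equation}
The baseline satisfies $|b|\le B$ and, given the past, is independent of these episodes. Let $\Expect_k$ denote expectation given the past at iteration $k$, and put
\[
\Gamma=2c\Big(B+\frac1{1-\gamma}\Big)+2\lambda .
\]

\begin{lemma}\label{lem:mean}
We have $\|g_k\|_2\le\Gamma$. For every unit vector $u$, with $f$ taken at $\theta^k$,
\[
\Big|u^{\top}\big(\Expect_kg_k-\nabla\Omega(\theta^k)\big)-\sum_{h<H}w_h\Expect_kf(s_h)\Big|\le\kappa\sum_{h<H}w_h\gamma^{H-h}.
\]
\end{lemma}

Given $\epsilon>0$ and $\delta\in(0,1)$, our results hold for every integer $K$ such that, for some $W$,
\begin{equation}\label{eq:K}
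K\ge\Big(\frac{120S^2A^2W}{\epsilon^2}\log_2\frac{SAW}{\epsilon}\Big)^2,\qquad
W\ge\ell\big(\sup L-L(\theta^0)\big)+2\Gamma^2\sqrt{\log(2/\delta)} .
\end{equation}
Here $\sup L-L(\theta^0)\le c-\Omega(\theta^0)$. Appendix \ref{app:K} checks that the iteration counts of \cite{GHZ}, which are specified up to a constant factor, satisfy \eqref{eq:K}.

\begin{theorem}\label{thm:gen}
Suppose that $\lambda\ge\epsilon$, that $\ell\ge4c\kappa^2+\lambda/S$, and that
\[
\|\Expect_kg_k-\nabla L(\theta^k)\|_2\le\frac{\lambda}{2SA}\qquad\text{for all }k.
\]
If $K$ satisfies \eqref{eq:K}, then with probability at least $1-\delta$ one of $\theta^0,\dots,\theta^K$ satisfies \eqref{eq:dom}.
\end{theorem}

\paragraph{The regularization weight.}
For $G,\Delta>0$, let $\lambda(G,\Delta)$ be the larger root $\lambda$ of
\[
(\lambda-\epsilon)^2=8S^2A^2(G+2\lambda)\Delta .
\]
This is the tuning rule of \cite{GHZ}. All we use about it is
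\begin{equation}\label{eq:root}
\max\{\epsilon,\,16S^2A^2\Delta\}\le\lambda(G,\Delta)\le2\epsilon+16S^2A^2\Delta+6SA\sqrt{G\Delta}.
\end{equation}

\section{DAE REINFORCE algorithm}\label{sec:dae}
In this section $c=1$, and for an integer $1\le T\le H$ the weights are $w_h=1/T$ for $h<T$ and $w_h=0$ otherwise. The case $T=H$ is DAE REINFORCE. The case $T=\lfloor\beta H\rfloor$, with $\beta\in(0,1)$ fixed, is the truncated version analyzed in \cite{GHZ}. Its bias is bounded by taking $\phi=v'$ in Lemma \ref{lem:tel}.

\begin{lemma}\label{lem:dae}
For these weights,
\[
\|\Expect_kg_k-\nabla L(\theta^k)\|_2\le\zeta_T:=2\tau^2\Big(\frac1T+1-\gamma\Big)+\frac\tau T\sum_{h<T}\gamma^{H-h}.
\]
\end{lemma}

We now insert the parameters of \cite{GHZ}, unchanged, into Theorem \ref{thm:gen}.

\begin{theorem}\label{thm:dae}
Let $\gamma=1-H^{-\sigma}$ with $\sigma\in(0,1)$, and let $T=\lfloor\beta H\rfloor\ge1$. Set
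\[
\bar G=4(1+E),\qquad
\bar\Delta=\frac{16E(1+E)}{T}+\frac{8C(1-\gamma)}{(1-\alpha)^2}+4(1+E)\gamma^{(1-\beta)H},
\]
$\lambda=\lambda(\bar G,\bar\Delta)$ and $\ell=22\sqrt S(2E+1)^3+2\lambda/S$. If $K$ satisfies \eqref{eq:K}, then with probability at least $1-\delta$,
\[
\min_{k\le K}\gap(\pi_{\theta^k})\le\frac{2\lambda}{1-\alpha}+4EH^{-\sigma}
=O\Big(\frac{\epsilon+SAE^{3/2}H^{-\sigma/2}+S^2A^2E^2H^{-\sigma}}{1-\alpha}\Big).
\]
The implied constant depends only on $\beta$ and $\sigma$.
\end{theorem}

In our notation, the bound of \cite[Theorem 15]{GHZ} is
\[
O\Big(\frac{S\epsilon+S^2AE^3H^{-\sigma/2}+S^3A^2E^2H^{-\sigma}}{1-\alpha}+\frac{D_{p,S,A}+E}{H}\Big),
\]
where $D_{p,S,A}>1$ is a constant arising from value iteration. Since $E\ge1$, Theorem \ref{thm:dae} implies that bound and saves a factor of at least $S$.

The term $H^{-\sigma/2}$ comes only from the tuning rule, which makes $\lambda$ of the order of the square root of the bias. Theorem \ref{thm:gen} allows $\lambda$ to be of the order of the bias itself.

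\begin{corollary}\label{cor:dae}
Let $\gamma=1-H^{-\sigma}$ with $\sigma\in(0,1)$, $\lambda=\epsilon+2SA\zeta_T$ and $\ell\ge4\tau^2+\lambda/S$. If $K$ satisfies \eqref{eq:K}, then with probability at least $1-\delta$,
\[
\min_{k\le K}\gap(\pi_{\theta^k})=
\begin{cases}
O\big((\epsilon+SA\tau^2H^{-\sigma})/q\big),&T=\lfloor\beta H\rfloor,\\[2pt]
O\big((\epsilon+SA\tau^2H^{-\sigma}+SA\tau H^{\sigma-1})/q\big),&T=H.
\end{cases}
\]
The implied constants depend at most on $\beta$ and $\sigma$.
\end{corollary}

\section{Doubly Discounted REINFORCE algorithm}\label{sec:dd}
The second algorithm of \cite{GHZ} is \eqref{eq:alg} with $w_h=\gamma^h$. We take $c=1/(1-\gamma)$. The only bias now comes from ending the episode at time $H$.

\begin{lemma}\label{lem:dd}
For these weights,
\[
\|\Expect_kg_k-\nabla L(\theta^k)\|_2\le\kappa\gamma^H\Big(H+\frac1{1-\gamma}\Big).
\]
\end{lemma}

Again we use the parameters of \cite{GHZ}.

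\begin{theorem}\label{thm:dd}
Let $\gamma=1-H^{-\sigma}$ with $\sigma\in(0,1)$. Set
\[
G=\frac{2(1+B(1-\gamma))}{(1-\gamma)^2},\qquad
\Delta=\frac{2\gamma^H}{1-\gamma}\Big(H+\frac1{1-\gamma}\Big),
\]
$\lambda=\lambda(G,\Delta)$ and $\ell=8/(1-\gamma)^3+2\lambda/S$. If $K$ satisfies \eqref{eq:K}, then with probability at least $1-\delta$,
\[
\min_{k\le K}\gap(\pi_{\theta^k})\le\lambda\min\Big\{\frac{\|1/\rho\|_\infty}{S},\ \frac{2H^{-\sigma}}{1-\alpha}\Big\}+4EH^{-\sigma}.
\]
Moreover $\lambda=O\big(\epsilon+S^2A^2H^{(1+3\sigma)/2}e^{-H^{1-\sigma}/2}\big)$, where the implied constant depends only on $B$.
\end{theorem}

This implies the bound of \cite[Theorem 19]{GHZ}, which is of order
\[
\epsilon\min\Big\{\Big\|\frac1\rho\Big\|_\infty,\frac S{1-\alpha}\Big\}
+\frac{S^3A^2}{1-\alpha}H^{\frac{1+3\sigma}2}e^{-H^{1-\sigma}/2}
+EH^{-\sigma}+\frac{D_{p,S,A}}H+\frac{C\alpha^H}{H^{1-\sigma}} .
\]

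\paragraph{Comparison with DAE REINFORCE.}
With the original tuning, the two bounds decay like $H^{-\sigma/2}$ and $H^{-\sigma}$. By Corollary \ref{cor:dae}, the difference in exponents disappears when truncated DAE REINFORCE is regularized less. The second discount still gives the smaller coefficient, since $EH^{-\sigma}$ carries no factor $SA/q$. These are comparisons of upper bounds, and we claim no matching lower bounds.

\section{Conclusion and extensions}\label{sec:end}
Both fictitious discount algorithms can be analyzed within the discounted problem, using a span bound and a telescoping sum. Theorem \ref{thm:gen} applies to any other weighting of the score functions whose bias can be bounded.

Ergodicity enters only through the two inequalities in \eqref{eq:span}. An extension to weakly communicating processes would have to replace the first, because the span of a poor policy's value function may then grow like $1/(1-\gamma)$.

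\appendix
\section*{Appendix}

\section{Preliminary facts}
We use repeatedly that, for real vectors $z$ and $y$,
\begin{equation}\label{eq:center}
\sum_iz_i=0\quad\Longrightarrow\quad\Big|\sum_iz_iy_i\Big|\le\tfrac12\|z\|_1\spn(y).
\end{equation}
To see this, subtract from $y$ the midpoint of its range.

\subsection{Proof of Proposition \ref{prop:mix}}
There are finitely many deterministic policies, so by Assumption \ref{ass:erg} some $m$ makes $P_\pi^m$ positive for all of them. Let $p_{\min}$ be the least entry of these matrices. The stationary policies form a polytope of dimension $S(A-1)$ whose vertices are the deterministic policies. By Carath\'eodory's theorem, each $\pi$ is a convex combination $\sum_it_i\pi_i$ of $n=S(A-1)+1$ vertices. Hence, entrywise,
\[
P_\pi^m\ge\sum_it_i^mP_{\pi_i}^m\ge n^{1-m}p_{\min}.
\]
Take $q=Sn^{1-m}p_{\min}\le1$. (If this equals $1$, the constant $C_{p,S,A}$ of \cite{GHZ} is undefined, and any $q\in(0,1)$ may be used.)

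Now let $(m,q)$ be any admissible pair. A stochastic matrix does not increase the span, and $P_\pi^m$ is the constant matrix $q/S$ plus $1-q$ times a stochastic matrix. So $\spn(P_\pi^h\phi)\le(1-q)^{\lfloor h/m\rfloor}\spn(\phi)$. The sum $\sum_{h\ge0}\gamma^h(1-q)^{\lfloor h/m\rfloor}$ is at most both $m/q$ and $1/(1-\gamma)$, which proves the span bound. The two lower bounds on $d=(1-\gamma)\sum_h\gamma^h\rho P_\pi^h$ come from the term $h=0$ and from the terms $h\ge m$, respectively.

Finally, $q=(1-\alpha)\sum_{j<m}\alpha^j$. This sum is at least $1$, and by the AM--GM inequality it is at least $m\alpha^{(m-1)/2}\ge m/\sqrt C$. This gives \eqref{eq:const}. \qed

\subsection{Proofs of Lemma \ref{lem:tel} and Corollary \ref{cor:gap}}
\begin{proof}[Proof of Lemma \ref{lem:tel}]
Along every trajectory,
\[
\frac1T\sum_{h<T}\big[\phi(s_h)-\gamma\phi(s_{h+1})\big]-(1-\gamma)\phi(s_0)
=\frac{\phi(s_0)-\phi(s_T)}T+\frac{1-\gamma}T\sum_{h<T}\big[\phi(s_{h+1})-\phi(s_0)\big].
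\]
Each difference on the right is at most $\spn(\phi)$ in absolute value. Take expectations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Let $v$ and $Q$ belong to $\pi$. By the definition of $Q$, under any policy sequence,
\[
\Expect\,r(s_h,a_h)=\Expect\big[Q(s_h,a_h)-v(s_h)\big]+\Expect\big[v(s_h)-\gamma v(s_{h+1})\big].
\]
Average over $h<H$. By Lemma \ref{lem:tel} and $\spn(v)\le\tau$, the second term averages to within $e_H$ of $V^\gamma(\pi)$. The first term vanishes under $\pi$ itself, and it is at most $\max_{s,a}(Q(s,a)-v(s))$ under an optimal sequence. Both claims follow.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:der}, \ref{lem:dom} and \ref{lem:mean}}
Write $\psi(s,a)=(\log\pi(a|s))'=u_{s,a}-\sum_{\tilde a}\pi(\tilde a|s)u_{s,\tilde a}$. Since $|\psi|\le2$ for every unit $u$, we have $\|\nabla\log\pi(a|s)\|_2\le2$ and $\|\nabla\Omega\|_2\le2\lambda$. Under $\pi(\cdot|s)$, the variable $\psi$ has mean zero and variance $\nu(s)\le\sum_au_{s,a}^2$, so $\sum_s\nu(s)\le1$. Direct differentiation gives $\pi'=\pi\psi$, $\psi'=-\nu$ and $\pi''=\pi(\psi^2-\nu)$. Thus, at each state,
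\begin{equation}\label{eq:soft}
\sum_a\pi'=\sum_a\pi''=0,\qquad\sum_a|\pi'|\le1,\qquad\sum_a|\pi''|\le2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:der}]
The function $v$ is smooth in $\theta$ because $I-\gamma P_\pi$ is invertible. Differentiating $v=\sum_a\pi Q$ once and twice gives
\[
v'=f+\gamma P_\pi v',\qquad v''=f_2+\gamma P_\pi v'',\qquad
f_2:=\sum_a\pi''Q+2\sum_a\pi'Q',
\]
where $Q'(s,a)=\gamma\sum_{\tilde s}p(\tilde s|s,a)v'(\tilde s)$. We have $\spn(Q)\le1+\kappa\le2\kappa$, so \eqref{eq:center} and \eqref{eq:soft} give $\|f\|_\infty\le\kappa$. By \eqref{eq:span}, $\spn(Q')\le\spn(v')\le2\kappa^2$. Using \eqref{eq:center} and \eqref{eq:soft} again, $\|f_2\|_\infty\le2\kappa+2\kappa^2\le4\kappa^2$.

Solving the two linear equations and multiplying by $(1-\gamma)\rho$ yields
\[
(V^\gamma)'=\sum_sd(s)f(s),\qquad (V^\gamma)''=\sum_sd(s)f_2(s).
\]
Also $|\Omega'|\le2\lambda$ and $|\Omega''|=(\lambda/S)\sum_s\nu(s)\le\lambda/S$. As $u$ is arbitrary, both norm bounds follow. If $u$ is the coordinate vector of $(s,a)$, then $f$ vanishes off $s$, $f(s)=\pi(a|s)(Q(s,a)-v(s))$, and $\Omega'=\lambda/(SA)-\lambda\pi(a|s)/S$. This is \eqref{eq:grad}.
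\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
If $m(1-\gamma)\ge1/2$, then $2e_H\ge1\ge\gap(\pi_\theta)$ and we are done. Otherwise $\gamma^m\ge1-m(1-\gamma)\ge1/2$. Every partial derivative \eqref{eq:grad} is at most $\lambda/(SA)$, and $\pi(a|s)>0$, so
\[
Q(s,a)-v(s)\le\frac{\lambda}{cS\,d(s)} .
\]
Insert the lower bound on $d(s)$ from \eqref{eq:span} and apply Corollary \ref{cor:gap}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
The norm bound follows from $|R_h-b(s_h)|\le B+1/(1-\gamma)$ and $\sum_hw_h\le c$. For the mean, consider one episode, extend it by a state $s_H$, and put $\psi_h=\psi(s_h,a_h)$. Since $\Expect_k[\psi_h\mid s_h]=0$, the baseline contributes nothing. By the Markov property, $Q(s_h,a_h)=\Expect_k[R_h+\gamma^{H-h}v(s_H)\mid s_h,a_h]$. Therefore
\[
\Expect_k\big[\psi_h(R_h-b(s_h))\big]=\Expect_kf(s_h)-\gamma^{H-h}\,\Expect_k\big[\psi_hv(s_H)\big].
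\]
By \eqref{eq:soft}, $\Expect_k\psi_h=0$ and $\Expect_k|\psi_h|\le1$. So \eqref{eq:center} gives $|\Expect_k[\psi_hv(s_H)]|\le\spn(v)\le\kappa$. Multiply by $w_h$ and sum.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:gen} and of \eqref{eq:root}}
The Azuma--Hoeffding inequality states that a finite sum of martingale differences $Z_k$, with $|Z_k|\le c_k$ for constants $c_k$, exceeds $(2\log(1/\delta)\sum_kc_k^2)^{1/2}$ with probability at most $\delta$.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Since $\int_2^\infty dx/(x\log_2^2x)=\log2<1$ and $\xi_k$ is decreasing,
\[
\sum_{k\ge0}\xi_k^2\le\frac1{4\ell^2},\qquad
\sum_{k\le K}\xi_k\ge(K+1)\xi_K\ge\frac{\sqrt{K+3}}{6\ell\log_2(K+3)} .
\]
Let $X_k=\xi_k\nabla L(\theta^k)^{\top}g_k$. By Lemmas \ref{lem:der} and \ref{lem:mean}, $|X_k|\le\xi_k\Gamma^2$ and
\[
X_k\le L(\theta^{k+1})-L(\theta^k)+\tfrac12\ell\xi_k^2\Gamma^2 .
\]
Sum over $k\le K$, and apply Azuma--Hoeffding to $Z_k=\Expect_kX_k-X_k$ with $c_k=2\xi_k\Gamma^2$. With probability at least $1-\delta$,
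\begin{equation}\label{eq:upper}
\sum_{k\le K}\Expect_kX_k\le\sup L-L(\theta^0)+\frac{\Gamma^2}\ell\Big(\frac18+\sqrt{2\log(1/\delta)}\Big)\le\frac W\ell .
\end{equation}
On this event, suppose that $\|\nabla L(\theta^k)\|_2>\lambda/(SA)$ for all $k\le K$. The bias assumption then gives
\[
\Expect_kX_k\ge\xi_k\|\nabla L(\theta^k)\|_2\Big(\|\nabla L(\theta^k)\|_2-\frac\lambda{2SA}\Big)>\frac{\xi_k\epsilon^2}{2S^2A^2}.
\]
Together with \eqref{eq:upper}, this forces
\begin{equation}\label{eq:contra}
\frac{\sqrt{K+3}}{\log_2(K+3)}<x:=\frac{12S^2A^2W}{\epsilon^2}.
\end{equation}

It remains to see that \eqref{eq:K} excludes \eqref{eq:contra}. Put $z=SAW/\epsilon$ and $y=(10x\log_2z)^2$, so that $K\ge y$. From $W\ge\Gamma^2\ge4(1+\epsilon)^2$ we get $z\ge16$ and $48\le x=12z^2/W\le z^3$. Hence $e^2\le y\le z^{10}$, and so $\sqrt y/\log_2y\ge x$. The function $\sqrt t/\log_2t$ increases for $t\ge e^2$, so \eqref{eq:contra} is false. Thus some iterate has $\|\nabla L(\theta^k)\|_2\le\lambda/(SA)$, and Lemma \ref{lem:dom} applies.
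\end{proof}

\begin{proof}[Proof of \eqref{eq:root}]
At $\lambda=\epsilon$ the left side of the quadratic equation is smaller than the right, so the larger root exceeds $\epsilon$. Then $\lambda^2\ge(\lambda-\epsilon)^2\ge16S^2A^2\lambda\Delta$, which gives the lower bound. The upper bound follows from
\[
\lambda-\epsilon\le SA\sqrt{8G\Delta}+4SA\sqrt{\lambda\Delta}\le3SA\sqrt{G\Delta}+\lambda/2+8S^2A^2\Delta .\qedhere
\]
\end{proof}

\section{Proofs for DAE REINFORCE algorithm}
\begin{proof}[Proof of Lemma \ref{lem:dae}]
Fix a unit vector $u$. By Lemma \ref{lem:der}, $\Expect_kf(s_h)=\Expect_k[v'(s_h)-\gamma v'(s_{h+1})]$. Also $(V^\gamma)'=(1-\gamma)\rho v'$. So Lemma \ref{lem:tel} with $\phi=v'$ gives
\[
\Big|\frac1T\sum_{h<T}\Expect_kf(s_h)-(V^\gamma)'\Big|\le2\kappa^2\Big(\frac1T+1-\gamma\Big).
\]
Add the error in Lemma \ref{lem:mean}, use $\kappa\le\tau$, and maximize over $u$.
\end{proof}

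\begin{proof}[Proof of Theorem \ref{thm:dae}]
For $h<T$ we have $H-h\ge(1-\beta)H$. With \eqref{eq:const}, a term-by-term comparison gives $\zeta_T\le\bar\Delta$. By \eqref{eq:root}, $\lambda\ge\epsilon$ and $\bar\Delta\le\lambda/(2SA)$. Also $\ell\ge4E^2+\lambda/S\ge4\kappa^2+\lambda/S$. So Theorem \ref{thm:gen} applies, and the stated inequality follows from $1/q\le1/(1-\alpha)$ and $e_H\le2EH^{-\sigma}$.

Next, $T\ge\beta H/2$ and $\gamma^{(1-\beta)H}\le e^{-(1-\beta)H^{1-\sigma}}=O(H^{-\sigma})$, so $\bar\Delta=O(E^2H^{-\sigma})$. Since $\bar G\le8E$, \eqref{eq:root} gives $\lambda=O(\epsilon+S^2A^2E^2H^{-\sigma}+SAE^{3/2}H^{-\sigma/2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dae}]
Lemma \ref{lem:dae} and Theorem \ref{thm:gen} give the bound $2\lambda/q+4\tau H^{-\sigma}$. If $T=\lfloor\beta H\rfloor$, then $\zeta_T=O(\tau^2H^{-\sigma})$ as in the previous proof. If $T=H$, summing the geometric series gives $\zeta_H\le4\tau^2H^{-\sigma}+\tau H^{\sigma-1}$.
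\end{proof}

\section{Proofs for Doubly Discounted REINFORCE algorithm}
\begin{proof}[Proof of Lemma \ref{lem:dd}]
Fix a unit vector $u$. By Lemma \ref{lem:der}, $c(V^\gamma)'=\rho v'=\sum_{h\ge0}\gamma^h\Expect_kf(s_h)$, and the terms with $h\ge H$ contribute at most $\kappa\gamma^H/(1-\gamma)$ in absolute value. The error in Lemma \ref{lem:mean} is at most $\kappa H\gamma^H$. Add the two and maximize over $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dd}]
Since $\kappa\le1/(1-\gamma)$, we have $\ell\ge4c\kappa^2+\lambda/S$, and the bias in Lemma \ref{lem:dd} is at most $\Delta$. By \eqref{eq:root}, $\lambda\ge\epsilon$ and $\Delta\le\lambda/(2SA)$. So Theorem \ref{thm:gen} applies, and \eqref{eq:const} gives the stated inequality.

Finally, $2H^{2\sigma}\le G\le2(1+B)H^{2\sigma}$ and $\Delta\le4H^{1+\sigma}e^{-H^{1-\sigma}}\le4H^{2\sigma}/e\le G$. Hence $\Delta\le\sqrt{G\Delta}=O(H^{(1+3\sigma)/2}e^{-H^{1-\sigma}/2})$, and \eqref{eq:root} gives the bound on $\lambda$.
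\end{proof}

\section{Comparison of iteration counts}\label{app:K}
The proofs above do not depend on this section, which only matches \eqref{eq:K} with the notation of \cite{GHZ}. For each algorithm, that paper requires $K$ to be at least a constant multiple of
\begin{equation}\label{eq:theirK}
\frac{S^4A^4\ell^2\Lambda^2}{\epsilon^4}\log^2\frac{SA\ell\Lambda}{\epsilon},\qquad
\Lambda=D_0+\sqrt{2C_0\log(2/\delta)} .
\end{equation}
Here $(C_0,D_0)$ is the pair called $(\bar C,\bar D)$ or $(C,D)$ there. Explicit values are given in \cite[Theorems 24 and 25]{GHZ}, and Theorems 15 and 19 use upper bounds for these values. In both cases $C_0\ge\Gamma^4/(32\ell^2)$, that is, $8\ell\sqrt{2C_0}\ge2\Gamma^2$.

For Doubly Discounted REINFORCE, $D_0\ge c\max_\pi V^\gamma(\pi)-L(\theta^0)\ge\sup L-L(\theta^0)$, because $\Omega\le0$.

For DAE REINFORCE, $D_0\ge\max_\pi\eta(\pi)-\eta(\pi_{\theta^0})-\Omega(\theta^0)$, where $\eta(\pi)$ is the limit of $V^H(\pi)$ as $H\to\infty$. Taking this limit in Corollary \ref{cor:gap}, with $\gamma$ fixed, gives $|\eta-V^\gamma|\le\tau(1-\gamma)$. Therefore
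\[
\sup L-L(\theta^0)\le D_0+2\tau(1-\gamma)\le2D_0 .
\]
The last step holds because $D_0\ge-\Omega(\theta^0)\ge\lambda\log A$ by Jensen's inequality, while $\lambda\ge16\bar\Delta\ge128\tau(1-\gamma)$ by \eqref{eq:root} and \eqref{eq:const}.

So in both cases $W=8\ell\Lambda$ is admissible in \eqref{eq:K}. As shown in the proof of Theorem \ref{thm:gen}, $SAW/\epsilon\ge16$, and hence $\log_2(SAW/\epsilon)\le4\log_2(SA\ell\Lambda/\epsilon)$. The threshold in \eqref{eq:K} is thus at most an absolute constant times \eqref{eq:theirK}.

\end{document}
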